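**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# ON THE EXCEPTIONAL SET IN SUFFICIENT CONDITIONS FOR AN ABSOLUTE MINIMUM

**Abstract.** One form of Khrustalev's optimality test lets the Krotov function be nonsmooth on a closed null set, provided it is one-sided Lipschitz along trajectories. We find how far this test extends for continuous Krotov functions, a finite horizon and state-independent control constraints. Let the second differences of the dynamics in the state be $O(|h|\varepsilon(|h|))$, where $\varepsilon$ is nondecreasing and $\varepsilon(r)/r$ is nonincreasing. The test is valid for all such problems if and only if $\int_0^1\varepsilon(r)^2\,dr/r<\infty$. When the integral diverges, we determine which Hausdorff measure conditions on the exceptional set restore the test. The counterexamples come from an everywhere differentiable, uniquely solvable scalar equation, every solution of which spends nearly all its time in one closed null set.

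We study the minimization of

$$I(y,u)=\int_{t_0}^{t_1}f^0(t,y,u)\,dt+F(y_0,y_1) \tag{1}$$

over the set $D$ of solutions of

$$\dot y=f(t,y,u),\qquad (t,y(t))\in B,\qquad u(t)\in Q(t), \tag{2}$$

with $y_0=y(t_0)\in B_0$ and $y_1=y(t_1)\in B_1$. The interval is finite, $B\subset\mathbb R\times\mathbb R^n$ is open, and controls are piecewise continuous. The functions $f,f^0$ are continuous for $(t,y)\in B$ and all $u$, and $F$ is continuous.

Let $P$ be a null set closed in $B$. Let $\varphi$ be continuous on $B$ and continuously differentiable on $B\setminus P$. Put

$$R=\varphi_t+\varphi_yf-f^0,\qquad \mu(t)=\sup\{R(t,y,u):(t,y)\in B\setminus P,\ u\in Q(t)\},$$

$$\Phi=F(y_0,y_1)+\varphi(t_1,y_1)-\varphi(t_0,y_0),\qquad \bar\Phi=\inf_{B_0\times B_1}\Phi .$$

We call $\varphi$ a *Krotov function with exceptional set $P$* if $\mu$ is summable and, for each solution of (2) on $[t_0,t_1]$, the function $\varphi(t,y(t))-Kt$ is nonincreasing for some $K$. The test in question is the inequality

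$$I(y,u)\ \ge\ \bar\Phi-\int_{t_0}^{t_1}\mu(t)\,dt\qquad\text{on } D. \tag{3}$$

It implies that any sequence in $D$ on which $I$ tends to the right-hand side is minimizing.

Khrustalev (¹, Remark 2), building on Krotov (²) and Boltyanskii (³), states this test for differentiable $f,f^0$. He also admits discontinuous $\varphi$, and omits points of $P$ from the infimum; neither difference affects our counterexample. The argument needs nearby solutions that spend zero time in $P$, and these exist when $f$ is Lipschitz in $y$. Later verification theorems such as (⁴) treat irregular $\varphi$ with rectifiable exceptional sets. Beyond the Lipschitz class, flows preserve null sets when the gradient of the field is exponentially, or suitably subexponentially, integrable (⁵,⁶). Flows that do not preserve null sets are also known (⁶), and in Katok's example (⁷) a nonclosed null set contains all but at most one point of each leaf of a foliation. A counterexample to (3) needs a closed set that detains all nearby solutions, together with a function $\varphi$.

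Theorem 3 below gives the exact range of validity of (3) in terms of the second differences of $f$ and the size of $P$. It also shows that Remark 2 of (¹) is false if differentiability is understood literally, without continuity of the derivative. Sufficiency in the case of a convergent integral can also be deduced from (⁵,⁶). The new case is that of divergence, where $f$ need not belong to any Sobolev space.

The same integral governs the absolute continuity of quasisymmetric maps in Carleson's work (⁸), and Reimann (⁹) connected such maps with flows. We borrow the martingale of a Zygmund function from (¹⁰), the integration of a maximal function along trajectories from (¹¹), and the use of Hellinger integrals from (¹²).

**1. Basic lemma.** Fix a nondecreasing function $\varepsilon:(0,\infty)\to(0,1]$ such that $\varepsilon(r)/r$ is nonincreasing. Write

$$\Delta_h^2g(z)=g(z+h)-2g(z)+g(z-h),\qquad V(r)=\int_r^1\varepsilon(\rho)^2\,\frac{d\rho}{\rho}\quad(0<r\le1).$$

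The symbol $\|\cdot\|$ denotes the supremum norm. Constants $C$ may change from line to line.

**Definition 1.** We write $f\in Z_\varepsilon$ if $f=f_1+f_2$ with continuous summands such that, locally uniformly in $(t,y,u)$, the function $f_1$ is Lipschitz in $y$ and $|\Delta_h^2f_2|\le C|h|\varepsilon(|h|)$ for small increments $h$ of $y$.

**Definition 2.** Let $L:(0,1]\to[0,\infty)$. A set in $\mathbb R^{n+1}$ is *$L$-null* if, for each $\alpha\in(0,1)$, it can be covered by countably many axis-parallel cubes with sides $r_i<\alpha$ and $\sum r_i^{n+1}e^{L(r_i)}<\alpha$.

Every $L$-null set has measure zero. For bounded $L$ the converse holds.

**Lemma 1.** *Let $b(t,y)\in Z_\varepsilon$ be given for $s\le t\le s'$ and $y$ near $y_*$. Then solutions of $\dot y=b(t,y)$ are locally unique. If $P$ is $cV$-null for some $c>0$, there is $\tau>0$ such that every neighborhood of $y_*$ contains an initial value $y(s)$ whose solution spends zero time in $P$ during $[s,s+\tau]$.*

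*Proof.* Write $b=b_1+b_2$ as in Definition 1. Convolve $b_2(t,\cdot)$ with an even mollifier of radius $\rho$. The second derivatives of the mollifier are even and have integral zero. Hence the convolution differs from $b_2$ by at most $C\rho\varepsilon(\rho)$, and its second derivatives are at most $C\varepsilon(\rho)/\rho$. Thus on each small ball of radius $\rho$, the map $b_2(t,\cdot)$ is within $C\rho\varepsilon(\rho)$ of an affine map.

Take a small cube $\Omega_0$ centered at $y_*$. Let $d_k$ be the side of its dyadic subcubes of generation $k$, and put $V_k=V(d_k)$. On each such subcube $\Omega$ set

$$S_k(t,y)=|\Omega|^{-1}\int_{\partial\Omega}b_2(t,\cdot)\otimes\nu,$$

where $\nu$ is the outer normal. For fixed $t$, the matrices $S_k$ form a martingale on $\Omega_0$. Comparison with the affine approximations gives $|S_k-S_{k-1}|\le C\varepsilon(d_k)$ and, for $y,y'\in\Omega_0$,

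$$|b(t,y')-b(t,y)|\le(|S_k(t,y)|+C)\,|y'-y|\quad\text{if }\sqrt n\,d_{k+1}\le|y'-y|\le\sqrt n\,d_k. \tag{4}$$

Since $|S_k|\le C(k+1)$, Osgood's criterion gives uniqueness.

We use Hoeffding's inequality $\mathbf Ee^\xi\le e^{a^2/2}$, valid when $\mathbf E\xi=0$ and $|\xi|\le a$. Together with $\varepsilon(d_k)^2\log2\le V_k-V_{k-1}$, it shows that for some $C_1$ the sequence

$$e^{-C_1V_k}\sum_{i,j}2\cosh(nS_k^{ij})$$

is a supermartingale. This sequence dominates $e^{|S_k|-C_1V_k}$. Put

$$\lambda=C_1+1,\qquad M_J=\max_{k\le J}\,(|S_k|-\lambda V_k)^+ .$$

For $a>0$, the set $\{M_J(t,\cdot)>a\}$ is the union of the maximal dyadic cubes $\Omega$, of generations $k(\Omega)\le J$, on which $|S_k|>a+\lambda V_k$. Optional stopping gives, for these cubes,

$$\sum_\Omega|\Omega|\,e^{V_{k(\Omega)}}\le Ce^{-a}. \tag{5}$$

Choose $\tau\le s'-s$ with $n\lambda\tau\le\min(c,1/4)$, so small that solutions starting in the concentric half of $\Omega_0$ remain in $\Omega_0$ until time $s+\tau$. Let $U$ be any ball in that half, and let $\mathbf P$ be normalized Lebesgue measure on $U$. Constants may now depend on $U$. Let $X(t,x)$ be the solution with $X(s,x)=x$, and put

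$$A_J(t,x)=\int_s^tM_J(t',X(t',x))\,dt'.$$

We claim that for $\kappa>0$, $t\in[s,s+\tau]$ and a cube $\Omega$ of generation $k\le J$,

$$\mathbf P\{A_J(t,x)\le\kappa,\ X(t,x)\in\Omega\}\le C|\Omega|\,e^{n\kappa+n\lambda\tau V_k}. \tag{6}$$

Indeed, take two points $x,x'$ of this set, and let $\rho(t')$ be the distance between their solutions. Wherever $\rho>\sqrt n\,d_k$, (4) gives

$$|\dot\rho|\le\bigl(M_J(t',X(t',x))+\lambda V_k+C\bigr)\rho .$$

Also $\rho(t)\le\sqrt n\,d_k$. Gronwall's inequality for $\max(\rho,\sqrt n\,d_k)$ yields $|x-x'|\le Cd_ke^{\kappa+\lambda\tau V_k}$, which proves (6).

By (5) and (6),

$$\mathbf P\{A_J(t,x)\le\kappa,\ M_J(t,X(t,x))>a\}\le\min(1,Ce^{n\kappa-a}).$$

Integrating in $a$ and then in $t$, we obtain

$$\int\min\bigl(A_J(s+\tau,x),\kappa\bigr)\,d\mathbf P\le\tau(n\kappa+C).$$

Fix $\kappa$, independently of $J$, so that the right-hand side is at most $\kappa/2$. The sets $\{A_J(s+\tau,\cdot)\le\kappa\}$ decrease with $J$ and have probability at least $1/2$. So their intersection $E$ has probability at least $1/2$.

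On $E$ we may use (6) in every generation. Therefore the pairs $(t,x)\in[s,s+\tau]\times E$ for which $(t,X(t,x))$ lies in a given cube of small side $r$ form a set of measure at most $Ce^{n\kappa}r^{n+1}e^{cV(r)}$. Hence the pairs carried into $P$ form a null set. By Fubini's theorem, almost every $x\in E$ has the required property. ∎

**2. Sufficient conditions for optimality.**

**Theorem 1.** *Let $f\in Z_\varepsilon$, and let $\varphi$ be a Krotov function whose exceptional set is $cV$-null for some $c>0$. Then (3) holds.*

*Proof.* Fix $(y,u)\in D$ and put

$$\Psi(t)=\varphi(t,y(t))-\int_{t_0}^t\bigl(f^0(t',y,u)+\mu(t')\bigr)\,dt'.$$

Given $s<t_1$, apply Lemma 1 at $y_*=y(s)$ to the field $f(t,\cdot,u(t))$, on an interval of continuity of $u$ to the right of $s$. We get $\tau>0$ and solutions $y^k$, with $y^k(s)\to y(s)$, that spend zero time in $P$ during $[s,s+\tau]$. Uniqueness implies continuous dependence. Hence for large $k$ these solutions extend to $[t_0,t_1]$ within $B$, and they converge uniformly to $y$.

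The function $\varphi(t,y^k(t))$ is the sum of a linear function and a nonincreasing one. Its increment is therefore at most the integral of its derivative. Almost everywhere on $[s,s+\tau]$ this derivative equals $R+f^0\le\mu+f^0$. Letting $k\to\infty$ gives $\Psi(s+\tau)\le\Psi(s)$.

Thus the largest point of the closed set $\{t:\Psi(t)\le\Psi(t_0)\}$ is $t_1$. This means that $I\ge\Phi(y_0,y_1)-\int\mu\,dt$. ∎

**3. Concentration of measure by small fields.** An *isotopy* will mean a smooth family $H^s$, $0\le s\le1$, of increasing diffeomorphisms of $\mathbb R$ that commute with $x\mapsto x+1$, with $H^0=\mathrm{id}$. Its *velocity* $v$ is defined by $\partial_sH^s=v(s,H^s)$.

**Lemma 2.** *There are absolute constants $c_0,\delta_0,r_0>0$ with the following property. For $0<\delta\le\delta_0$ and $0<r\le r_0$ there is an isotopy, with velocity $v$ and endpoint $G=H^1$, such that:*

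*a) for every smooth compactly supported $\sigma:\mathbb R\to[0,1]$, the field $\beta(t,y)=\sigma'(t)v(\sigma(t),y)$ satisfies*

$$|\beta|\le C_\sigma\delta,\qquad|\Delta_h^2\beta|\le C_\sigma\delta\,|h|\varepsilon(|h|)\quad(h\in\mathbb R^2),$$

*where $C_\sigma$ depends only on $\sigma$;*

*b) $\int_0^1\sqrt{G'}\,dx\le2e^{-c_0\delta^2V(r)}$;*

*c) $2r\,\|(\log G')'\|/\min G'\le1/5$.*

*Proof.* We compose oscillations on successively smaller scales, each carried along by the larger ones. An integer $\Lambda\ge20$ will be fixed below; the constants $C$ do not depend on it. Put $r_0=\Lambda^{-2}$, and let $J$ be the largest integer with $r\le\Lambda^{-2J}$.

Let $w(x)=(2\pi)^{-1}\sin2\pi x$, and let $\gamma^a$ be its flow at time $a$. For $1\le j\le J$ put

$$a_j=\delta\varepsilon(\Lambda^{-2j}),\qquad w_j(x)=a_j\Lambda^{-j}w(\Lambda^jx).$$

The flow of $w_j$ at time $s$ is $g_j(x)=\Lambda^{-j}\gamma^{sa_j}(\Lambda^jx)$. Put $H_0=\mathrm{id}$ and $H_j=g_1\circ\dots\circ g_j$. The required isotopy is $H_J$.

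For $\delta_0\le1/2$ we have

$$\tfrac12\le g_j'\le2,\qquad|(\log g_j')'|\le Ca_j\Lambda^j,\qquad|(\log g_j')''|\le Ca_j\Lambda^{2j}.$$

The functions $N_j=(\log H_j')'$ obey

$$N_j=(N_{j-1}\circ g_j)\,g_j'+(\log g_j')'.$$

Put $p_j=\Lambda^{-j}\|N_j\|$ and $\tilde p_j=\Lambda^{-2j}\|N_j'\|$, with suprema over $s$ and $x$. Then

$$p_j\le\tfrac12p_{j-1}+Ca_j,\qquad\tilde p_j\le\tfrac12\tilde p_{j-1}+Ca_j(1+p_{j-1}).$$

For small $\delta_0$ it follows that

$$p_j\le1,\qquad\tilde p_j\le1,\qquad\sum p_j^2\le C\sum a_j^2. \tag{7}$$

Since $G'\ge2^{-J}$, the expression in c) is at most $2(2/\Lambda)^J\le1/5$.

To prove b), take $s=1$ and put $q_j=\int_0^1\sqrt{H_j'}$ and $k_a=\sqrt{(\gamma^{-a})'}$. A change of variable gives

$$q_j=\int_0^1\sqrt{H_{j-1}'(x)}\;k_{a_j}(\Lambda^jx)\,dx.$$

We have $k_a=1-\frac a2\cos2\pi x+O(a^2)$ and $\int_0^1k_a^2=1$. For small $a$ the mean of $k_a$ is therefore

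$$\bar k_a=1-\tfrac12\int_0^1(k_a-1)^2\le1-a^2/20 .$$

The function $k_a-\bar k_a$ has a periodic primitive bounded by $Ca$. Integration by parts gives

$$q_j\le\bigl(1-a_j^2/20+Ca_jp_{j-1}/\Lambda\bigr)q_{j-1}.$$

By (7) and the Cauchy–Schwarz inequality, we can fix $\Lambda$ so that $q_J\le\exp(-\frac1{40}\sum a_j^2)$. Monotonicity of $\varepsilon$ gives $V(r)\le2\log\Lambda\,\bigl(1+\delta^{-2}\sum a_j^2\bigr)$, and b) follows.

It remains to prove a). Define functions $v_j,\ell_j$ of $(s,y)$ by

$$v_j\circ H_{j-1}=H_{j-1}'w_j,\qquad\ell_j\circ H_{j-1}=\Lambda^{-j}H_{j-1}'.$$

By the chain rule, the velocity of $H_{j-1}$ is $U_j=\sum_{i<j}v_i$, and $v=\sum_{j\le J}v_j$. At every point,

$$\ell_{j+1}\le\ell_j/2,\qquad(2\Lambda)^{-j}\le\ell_j\le2^{-j}. \tag{8}$$

Differentiation in $x$ gives

$$\partial_yv_j\circ H_{j-1}=w_j'+N_{j-1}w_j,\qquad\partial_y^2v_j\circ H_{j-1}=\frac{w_j''+N_{j-1}w_j'+N_{j-1}'w_j}{H_{j-1}'}.$$

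By (7), $|\partial_y^kv_j|\le Ca_j\ell_j^{1-k}$ for $k=0,1,2$, and similarly $|\partial_y\ell_j|\le1$. Summing, we get $|U_j|\le C$, $|\partial_yU_j|\le Cj$ and $|\partial_y^2U_j|\le C/\ell_j$.

Differentiation in $s$ shows that both $Y=v_j$ and $Y=\ell_j$ satisfy

$$\partial_sY=Y\,\partial_yU_j-U_j\,\partial_yY. \tag{9}$$

Since $j\ell_j\le1$, identity (9) and its $y$-derivative give

$$|\partial_s\ell_j|\le C,\qquad|\partial_sv_j|\le Ca_j,\qquad|\partial_s\partial_yv_j|\le Ca_j/\ell_j .$$

Hence $|\partial_sU_j|\le Cj$ and $|\partial_s\partial_yU_j|\le C/\ell_j$. The $s$-derivative of (9) then gives $|\partial_s^2v_j|\le Ca_j/\ell_j$.

Now substitute $s=\sigma(t)$ and put $\beta_j=\sigma'v_j$. As functions of $z=(t,y)$, the $\ell_j$ have a common Lipschitz constant $K\ge1$ depending only on $\sigma$, and

$$|\beta_j|\le C_\sigma a_j\ell_j,\qquad|\nabla^2\beta_j|\le C_\sigma a_j/\ell_j .$$

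The bound for $|\beta|$ follows from (8). For the second difference, fix $z,h$ and split the indices into two groups.

If $\ell_j(z)\ge2K|h|$, then $\ell_j\ge\ell_j(z)/2$ on the segment $[z-h,z+h]$. Also $a_j|h|\le\delta\varepsilon(|h|)(|h|+\Lambda^{-2j})$. So

$$|\Delta_h^2\beta_j(z)|\le C_\sigma\delta\,|h|\varepsilon(|h|)\,\frac{|h|+\Lambda^{-2j}}{\ell_j(z)}.$$

By (8), the fractions have sum at most 2 over this group.

Let $j_0$ be the first remaining index, if there is one. For $j\ge j_0$ we have $\ell_j\le3K|h|2^{j_0-j}$ at the three points $z,z\pm h$. Moreover $\Lambda^{-2j}\le\ell_j(z)<2K|h|$, so $a_j\le2K\delta\varepsilon(|h|)$. Summing the bounds for $|\beta_j|$ at these three points completes the proof. ∎

Until the end of Section 4, assume that

$$V(0+)=\infty,\qquad\liminf_{r\to0}L(r)/V(r)=0. \tag{10}$$

"Periodic" will mean periodic in the state variable, with period 1.

**Lemma 3.** *Let $T\subset[0,1]$ be a nonempty finite union of nondegenerate closed intervals, and let $0<\alpha<1$. There exist a finite union $O$ of open intervals with disjoint closures in the interior of $T$, a closed periodic set $\Gamma\subset\mathbb R$, and smooth periodic functions $\beta,\psi,g$ on $\mathbb R^2$, such that:*

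*a) $|\beta(t,y)|\le\alpha\operatorname{dist}(t,\mathbb R\setminus O)^2$ and $|\Delta_h^2\beta|\le\alpha|h|\varepsilon(|h|)$ for $h\in\mathbb R^2$;*

*b) $\psi_t+\beta\psi_y=g$, $\ 0\le g\le1$, $\ 0\le\psi\le\alpha$;*

*c) $g=1$ on $O\times\mathbb R$ and on $T\times(\mathbb R\setminus\Gamma)$;*

*d) for some $r<\alpha$, the set $\Gamma\cap[0,1]$ is covered by at most $\alpha e^{-L(r)}/r$ intervals of length $r$.*

*Proof.* Choose interior points $\tau_1<\dots<\tau_{m+1}$ of $T$, with $m\ge2$, that cut $T$ into $m+2$ parts of measure less than $\alpha/4$. Put $O=\bigcup(\tau_i-2d,\tau_i+2d)$, with $d$ so small that $|O|<\alpha/4$ and the closures are disjoint and interior to $T$. For $i\le m$ choose a smooth $\sigma_i:\mathbb R\to[0,1]$, supported in $(\tau_i,\tau_{i+1})$ and equal to 1 on $[\tau_i+d,\tau_{i+1}-d]$.

Next fix $\delta\le\delta_0$ with $\delta\sum C_{\sigma_i}\le\alpha d^2$. By (10), we can then choose $r<\min(\alpha,r_0)$ so that the isotopy of Lemma 2 satisfies

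$$6m^2q^2\le\alpha e^{-L(r)},\qquad q=\int_0^1\sqrt{G'}\,dx .$$

For $\theta_1,\dots,\theta_m\in[0,1]$ put $G_i(x)=G(x-\theta_i)+\theta_i$. If $i\ne j$, the average of $\int_0^1\sqrt{G_i'G_j'}$ over the $\theta$'s is $q^2$. So we can fix them with

$$\sum_{i\ne j}\int_0^1\sqrt{G_i'G_j'}\,dx\le m^2q^2 .$$

Define

$$A_i=\{G_i'\ge2G_j'\text{ for all }j\ne i\},\qquad A_i^*=\{G_i'\ge4G_j'\text{ for all }j\ne i\}.$$

The sets $A_i$ are closed, periodic and pairwise disjoint. Let $\Gamma$ be the closure of $\bigcup_iG_i(\mathbb R\setminus A_i)$.

Outside $A_i^*$ we have $G_i'\le2\sum_{j\ne i}\sqrt{G_i'G_j'}$. Hence $W=\bigcup_iG_i(\mathbb R\setminus A_i^*)$ has measure at most $2m^2q^2$ per period. By Lemma 2c) and $e^{2/5}<2$, the $2r$-neighborhood of $G_i(A_i^*)$ lies in $G_i(A_i)$. Therefore every interval $[kr,(k+1)r]$, $k\in\mathbb Z$, that meets $\Gamma\cap[0,1]$ lies in $W\cap[-1,2]$. There are at most $6m^2q^2/r$ such intervals, which proves d).

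Put $X(t,x)=H^{\sigma_i(t)}(x-\theta_i)+\theta_i$ for $t\in[\tau_i,\tau_{i+1}]$, and $X(t,x)=x$ at all other times. This is the flow of

$$\beta(t,y)=\sum_i\sigma_i'(t)\,v(\sigma_i(t),y-\theta_i).$$

The field vanishes unless $\operatorname{dist}(t,\mathbb R\setminus O)\ge d$. So a) follows from Lemma 2a).

Finally, let

$$E=\Bigl(\bigl(\bar O\cup(T\setminus(\tau_1,\tau_{m+1}))\bigr)\times\mathbb R\Bigr)\ \cup\ \bigcup_{i=1}^m\bigl(T\cap[\tau_i,\tau_{i+1}]\bigr)\times A_i .$$

Every line $x=\mathrm{const}$ meets $E$ in a set of length less than $\alpha$. The same holds for a small neighborhood of $E$, because the $A_i$ are at positive distances from one another. Choose a smooth periodic $\tilde g$ with values in $[0,1]$, equal to 1 on $E$ and supported in that neighborhood. Define

$$g(t,X(t,x))=\tilde g(t,x),\qquad\psi(t,X(t,x))=\int_{-\infty}^t\tilde g(t',x)\,dt'.$$

Then b) holds. Since $X(t,\cdot)=G_i$ for $t\in[\tau_i,\tau_{i+1}]\setminus O$, so does c). ∎

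**4. A closed null set that detains every solution.**

**Theorem 2.** *Assume (10), and let $0<\eta<1/2$. There exist continuous functions $b,\varphi$ on $\mathbb R^2$ and a closed null set $\Gamma\subset\mathbb R$ with the following properties, where $P=[0,1]\times\Gamma$.*

*a) The function $b$ is differentiable at every point, is infinitely differentiable in $y$, and vanishes for $t\notin(0,1)$. Moreover $|b|\le\eta$ and $|\Delta_h^2b|\le\eta|h|\varepsilon(|h|)$ for all $h\in\mathbb R^2$. In particular, solutions of $\dot y=b(t,y)$ are unique.*

*b) The set $P\times\mathbb R^{n-1}$ is $L$-null for every $n\ge1$.*

*c) Every solution has $y(t)\in\Gamma$ on a subset of $[0,1]$ of measure at least $1-2\eta$.*

*d) The function $\varphi$ is infinitely differentiable off $P$, and $|\varphi_t+b\varphi_y|\le\eta$ there. It is Lipschitz along every solution, with constant $1+\eta$. Also $|\varphi|\le1$, $\varphi=0$ for $t\le0$, and $\varphi=1-\eta$ for $t\ge1$.*

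*Proof.* Choose a smooth $\zeta_0(t)$ with values in $[0,1]$, compact support in $(0,1)$ and integral $1-\eta$. Put $\varphi_0=\int_{-\infty}^t\zeta_0$, $b_0=0$ and $T_0=[0,1]$.

At step $k\ge1$ choose $\alpha_k>0$ with

$$\alpha_k\Bigl(1+\max_{i<k}\|\partial_y\varphi_i\|+\|\partial_t\zeta_{k-1}\|+\|\partial_y\zeta_{k-1}\|\Bigr)\le\eta2^{-k}. \tag{11}$$

Lemma 3, applied to $T_{k-1}$ and $\alpha_k$, gives $O_k,\Gamma_k,\beta_k,\psi_k,g_k$. Set

$$T_k=T_{k-1}\setminus O_k,\qquad b_k=b_{k-1}+\beta_k,$$

$$\zeta_k=(1-g_k)\zeta_{k-1},\qquad\varphi_k=\varphi_{k-1}-\zeta_{k-1}\psi_k .$$

By induction, $0\le\zeta_k\le\zeta_{k-1}$, and $\zeta_k$ vanishes outside $T_k\times\Gamma_k$. In particular $\zeta_kb_k=0$. Let $b,\varphi$ be the uniform limits of $b_k,\varphi_k$, and put $\Gamma=\bigcap\Gamma_k$.

The bounds in a) follow by summation. The sets $O_k$ are disjoint, so $b=\beta_k$ on $O_k\times\mathbb R$. If $t_*$ lies in no $O_k$, then $|b(t,y)|\le\eta|t-t_*|^2$. Hence $b$ vanishes and has zero differential on the line $t=t_*$. Together with Lemma 1, this proves a).

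By Lemma 3d), the part of $P\times\mathbb R^{n-1}$ in the unit cube has a cover with sides less than $\alpha_k$ for which the sum in Definition 2 is at most $2^n\alpha_k$. Taking the union of countably many translates proves b).

Put $e_k=\partial_t\varphi_k+b_k\partial_y\varphi_k-\zeta_k$, so that $e_0=0$. Lemma 3b) and $\zeta_{k-1}b_{k-1}=0$ give

$$e_k-e_{k-1}=\beta_k\,\partial_y\varphi_{k-1}-\psi_k\,(\partial_t\zeta_{k-1}+b_k\,\partial_y\zeta_{k-1}).$$

By (11), the $e_k$ converge uniformly to a function $e$ with $|e|\le\eta$. Each point outside $P$ has a neighborhood on which $\zeta_k=0$ and $\varphi=\varphi_k$ for all large $k$. Thus $\varphi$ is smooth off $P$, and $\varphi_t+b\varphi_y=e$ there.

Along any solution of $\dot y=b$,

$$\frac d{dt}\varphi_k(t,y(t))=\zeta_k+e_k+(b-b_k)\,\partial_y\varphi_k .$$

By (11), the last term is at most $\eta2^{-k}$ in absolute value. The $\zeta_k$ decrease to a function $\zeta$ with $0\le\zeta\le\mathbf 1_P$. Integrating and passing to the limit, we get

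$$\varphi(t'',y(t''))-\varphi(t',y(t'))=\int_{t'}^{t''}(\zeta+e)(t,y(t))\,dt. \tag{12}$$

This gives the Lipschitz bound. The rest of d) holds because $0\le\varphi_0-\varphi\le\eta$ everywhere and $\varphi=\varphi_0$ for $t\notin(0,1)$. Finally, (12) on $[0,1]$ gives $\int_0^1\zeta(t,y(t))\,dt\ge1-2\eta$, which proves c). ∎

**5. Sharpness of the sufficient conditions.**

**Theorem 3.** *Fix $n\ge1$ and functions $\varepsilon,L$ as in Section 1. The following are equivalent.*

*1) Inequality (3) holds for every problem (1), (2) with $f\in Z_\varepsilon$ and every Krotov function with an $L$-null exceptional set.*

*2) Either $V$ is bounded, or $\liminf_{r\to0}L(r)/V(r)>0$.*

*If 2) fails, a counterexample exists with everywhere differentiable $f$ and smooth $f^0,F$. In it, a pair that is not optimal avoids the exceptional set and satisfies $R=\mu(t)$ for all $t$ and $\Phi=\bar\Phi$.*

*Proof.* Under 2), every $L$-null set is $cV$-null for some $c>0$, and Theorem 1 applies.

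Otherwise (10) holds. Take $b,\varphi,\Gamma$ from Theorem 2 with $\eta=1/10$, and choose three smooth functions:

- $\chi(y)$, with values in $[0,1]$, equal to 1 on $[-1,1]$, supported in $[-3,3]$, and with $|\chi'|\le1$;
- $f^0(t,y)$, with values in $[0,2\eta]$, equal to $2\eta$ on $[0,1]\times[-3,3]$, and supported in $[-\frac12,\frac32]\times[-4,4]$;
- $p(t)\ge0$, supported in $(-1,-\frac12)$, with integral 5.

On the interval $[-1,2]$, with $B=\mathbb R^2$ and a free right endpoint, take the problem

$$\dot y=b(t,y)+p(t)u,\qquad|u|\le1,\qquad y(-1)=0,$$

$$I=\int_{-1}^2f^0(t,y)\,dt-(1-\eta)\chi(y(2)).$$

The function $\chi\varphi$ is continuous, is smooth off $[0,1]\times(\Gamma\cap[-3,3])$, and is Lipschitz along every solution. It vanishes at all times when the control acts. For this function $\Phi\equiv0$, and off the exceptional set

$$R=\chi\,(\varphi_t+b\varphi_y)+\chi'b\varphi-f^0\le0,$$

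with equality if $|y|\ge4$ or $t\le-\frac12$. So it is a Krotov function with $\mu\equiv0$, and the right-hand side of (3) is zero.

The control $u\equiv1$ gives $y(t)\ge5-\eta$ for $t\ge-\frac12$. Its trajectory avoids the exceptional set and has $R\equiv0$ and $I=0$. The control $u\equiv0$ gives $|y|\le\eta$, and hence

$$I\le4\eta-(1-\eta)=-\tfrac12 .$$

For $n>1$, add coordinates with zero velocity and use Theorem 2b). ∎

**Remark 1.** Taking $L\equiv0$, we see that arbitrary closed null sets are permitted exactly when $\int_0^1\varepsilon(r)^2\,dr/r<\infty$. If $\varepsilon(r)=(\log(e/r))^{-a}$ on $(0,1]$, with $0\le a\le1$, this means $a>1/2$. At $a=1/2$ the critical gauges are $r^{n+1}(\log(e/r))^c$, $c>0$. For the Zygmund class, $a=0$, they are $r^{n+1-c}$.

**Remark 2.** The bound in Theorem 2a) is joint in $(t,y)$. Thus $(1,b)$ is a nonvanishing autonomous planar field of class $Z_\varepsilon$, and the failure does not depend on lower regularity in time.

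**Remark 3.** In terms of first differences, the Lipschitz condition on $f$ cannot be weakened. Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(r)/r\to\infty$ as $r\to0$. Then the counterexample, with $L\equiv0$, can be built with $|b(z+h)-b(z)|\le\omega(|h|)$ in place of the bound on second differences.

To see this, use the isotopy $H^s(x)=M^{-1}\gamma^{sa}(Mx)$, with $M$ a positive integer, in the proof of Lemma 3. The number $q$ does not depend on $M$. Since $\gamma^a\to1/2$ on $(0,1)$ as $a\to\infty$, the Cauchy–Schwarz inequality gives $q\to0$. Fix $a$ with $6m^2q^2\le\alpha$. The field $\beta$ is $O(1/M)$, and its Lipschitz constant is bounded independently of $M$. For large $M$ it is therefore bounded by $\alpha d^2$ and has modulus of continuity at most $\alpha\omega$. Finally, choose $r$ small enough for condition c) of Lemma 2. The rest of the construction is unchanged.

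**REFERENCES CITED**

1. M. M. Khrustalev, On sufficient conditions for an absolute minimum, *Dokl. Akad. Nauk SSSR*, **174** (1967).
2. V. F. Krotov, *Avtomatika i Telemekhanika*, **23**, No. 12, 1571 (1962).
3. V. G. Boltyanskii, *Izv. Akad. Nauk SSSR, Ser. Mat.*, **28**, No. 3, 481 (1964).
4. M. Garavello, Verification theorems for Hamilton–Jacobi–Bellman equations, *SIAM J. Control Optim.*, **42** (2003); arXiv:math/0109034.
5. A. Clop, R. Jiang, J. Mateu, J. Orobitg, Flows for non-smooth vector fields with subexponentially integrable divergence, *J. Differential Equations*, **261** (2016).
6. L. Ambrosio, S. Nicolussi Golo, F. Serra Cassano, Classical flows of vector fields with exponential or sub-exponential summability, *J. Differential Equations*, **372** (2023); arXiv:2208.01381.
7. J. Milnor, Fubini foiled: Katok's paradoxical example in measure theory, *Math. Intelligencer*, **19**, No. 2, 30 (1997).
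8. L. Carleson, On mappings, conformal at the boundary, *J. Analyse Math.*, **19**, 1 (1967).
9. H. M. Reimann, Ordinary differential equations and quasiconformal mappings, *Invent. Math.*, **33**, 247 (1976).
10. N. G. Makarov, Probability methods in the theory of conformal mappings, *Leningrad Math. J.*, **1**, 1 (1990).
11. G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna–Lions flow, *J. Reine Angew. Math.*, **616**, 15 (2008).
12. S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.*, **49**, 214 (1948).
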